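# On the Joint Distribution of the Support Vector Machine Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wald-type inference for the linear support vector machine relies on a Gaussian approximation to the estimated coefficients. For the convolution-smoothed hinge loss with bandwidth $h$, the Bahadur representation of Rybak, Battey and Zhou (2025) has a remainder containing the term $p/(n\sqrt h)$, which leads to the condition $p^{7/3}=o(n)$. We couple the whole coefficient vector to an exactly Gaussian vector with Euclidean error of order $p/n+h^2$. The bound is non-asymptotic, has no logarithmic factors and holds for all small bandwidths, including $h=0$. It gives the condition $p^2=o(n)$, which cannot be weakened for an approximation centred at the true parameter. If a conditional density has one further derivative, the term of order $p/n$ is an explicit deterministic shift. Once this is removed, the joint approximation holds for $p^{3/2}=o(n)$, and a correction computed from the data attains $p^{7/4}=o(n)$.

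**Keywords:** support vector machines, Gaussian coupling, Bahadur representation, convolution smoothing, bias correction

## 1. Introduction

The coefficients of a linear support vector machine (SVM) describe how each of $p$ variables enters the decision boundary. To assess many of them together from $n$ observations, one needs an approximation to their joint distribution. We ask how large $p$ may be for a Gaussian approximation to hold.

Earlier answers proceed through a Bahadur representation, in which the estimator is replaced by a linear function of the score. Koo et al. (2008) derived one for fixed $p$. The smoothing of Wang et al. (2019) allows $p^3\log^2 n=o(n)$. Using convolution smoothing, as He et al. (2023) had done for quantile regression, Rybak et al. (2025) reached $p^{7/3}=o(n)$. To our knowledge this is the weakest condition available for the whole SVM coefficient vector.

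Several recent results allow larger $p$ for scalar targets. Zhou et al. (2026) treat single coordinates of a debiased smoothed SVM under sparsity. Lin et al. (2024) show that the jackknife gives normal limits for scalar functionals of smooth Z-estimators when $p^{3/2}=o(n)$. Louart (2026) allows $p=O(n)$ for linear functionals centred at their expectations, assuming a smooth, uniformly convex loss. These results do not provide a joint approximation for the SVM.

We compare the estimator directly with a Gaussian vector. This removes the factor $h^{-1/2}$ from the main theorem of Rybak et al. (2025), together with its lower limit on the bandwidth. We then identify the leading error, which takes the joint approximation beyond $p=\sqrt n$. A change of method is needed, because the Bahadur remainder itself can be of order $p/(n\sqrt h)$.

The closest precedent in method is Portnoy (2012). He used the exact density of a regression quantile to get past the Bahadur rate, for fixed $p$ and under a Cramér-type condition on the design. Our argument requires smoothness in only one feature, and its constants do not depend on $p$.

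Section 3 recalls the estimator and describes the approach. Section 4 states the guarantees, and Section 5 gives two lower bounds. Appendix A constructs a surrogate estimator and states the strong convexity results. Proofs are in Appendices B and C.

## 2. Notation

Put $d\triangleq p+1$ and index coordinates by $0,\dots,p$. The Euclidean norm is $|\cdot|$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The operator norm of a tensor is its largest value on unit vectors. For a symmetric three-way tensor $\mathcal T$ and a matrix $M$, the vector $\mathcal T[M]$ has entries $\sum_{j,l}\mathcal T_{ijl}M_{jl}$, so that $|\mathcal T[M]|\le\|\mathcal T\|\|M\|_*$.

For a random vector, $\|\xi\|_q\triangleq(\mathbb E|\xi|^q)^{1/q}$, and $\mathcal W_q$ is the associated Wasserstein distance between laws. The letter $N$ denotes a standard Gaussian vector in $\mathbb R^d$. The probability space is enlarged whenever a coupling requires it.

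Positive constants $c,C$ depend only on the number $\nu$ in the assumptions and may vary between occurrences. We call $\xi$ sub-Gaussian if $\|v^T\xi\|_{\psi_2}\le C|v|$ for all $v$.

## 3. Smooth SVMs

Let $X\in\mathbb R^p$, $Y\in\{-1,1\}$ and $Z\triangleq Y(1,X^T)^T$. The data are independent copies $Z_1,\dots,Z_n$. For a variable $U$ with density $K$ and a bandwidth $h\ge0$, define
$$\ell_h(x)\triangleq\mathbb E(x+hU)_+,\qquad \hat L_h(\theta)\triangleq\frac1n\sum_{i=1}^n\ell_h(1-Z_i^T\theta),\qquad L_h\triangleq\mathbb E\hat L_h .$$
The case $h=0$ is the ordinary unpenalised SVM. Let $\theta^*$ minimise $L_0$ and let $\hat\theta_h$ minimise $\hat L_h$. With $\ell_h'$ the right derivative, put
$$H_h(\theta)\triangleq\nabla^2L_h(\theta),\qquad V_h(\theta)\triangleq\mathbb E[\ell_h'(1-Z^T\theta)^2ZZ^T].$$
The argument is omitted at $\theta=\theta^*$, and $\Sigma_h\triangleq H_h^{-1}V_hH_h^{-1}$.

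### 3.1 Existing Guarantees

Theorem 10 of Rybak et al. (2025) states that, for $\sqrt{(p+t)/n}\lesssim h\lesssim1$ and with probability at least $1-2e^{-t}$,
$$|\nabla\hat L_h(\theta^*)+H_h(\hat\theta_h-\theta^*)|\lesssim r_h\sqrt{\frac{p+t}{nh}}+r_h^2,\qquad r_h\triangleq h^2+\sqrt{\frac{p+t}{n}}.\tag{1}$$
For $h=(p/n)^{1/4}$ the right side is $o(n^{-1/2})$ when $p^{7/3}=o(n)$. If one also imposes $nh^4\to0$, so that the mean of the score is negligible, (1) requires $p^{8/3}=o(n)$.

### 3.2 Outline of the Approach

Near $\theta^*$, observations far from the margin enter the score essentially only through their sum. Portnoy and Koenker (1997) exploited the analogous fact for computation. We replace this sum by a Gaussian vector. The resulting surrogate estimator has an explicit density, by the change of variables used for objective perturbation (Chaudhuri et al., 2011).

Conditionally on the surrogate, each observation has a slightly tilted law. The curvature of the loss enters this tilt through leverages, which sum to at most $d$ whatever the bandwidth. This determines the gradient of the log-density, and a transport inequality then gives the coupling.

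## 4. Finite-sample Theoretical Guarantees

Fix $\nu\ge1$.

**Assumption 1** *For every unit vector $v$ and every $x>0$, $\mathbb P(|v^TX|>\nu x)\le2e^{-x^2/2}$.*

**Assumption 2** *We have $|\theta^*|\le\nu$, and $|\theta_s^*|\ge1/\nu$ for some $s\ge1$. The conditional density of $X_s$ given $(Y,X_{-s})$ is bounded by $\nu$ and is $\nu$-Lipschitz in $x_s$.*

**Assumption 3** *$H_0\succeq\nu^{-1}I$.*

**Assumption 4** *The density $K$ is symmetric, $K\le\nu$ and $\mathbb EU^2\le\nu$.*

These follow from the conditions of Rybak et al. (2025). Assumption 3 is the curvature bound that they derive from their Assumption 8. They bound only the slopes, but their decay condition on the density forces $(H_0)_{00}\to0$ as $|\theta_0^*|\to\infty$, so the intercept is bounded too. Here the features other than $X_s$ may be discrete.

### 4.1 Gaussian Representation

**Theorem 5 (Gaussian representation)** *Under Assumptions 1–4 there are $h_0,C>0$, depending only on $\nu$, with the following property. For $0\le h\le h_0$, $t\ge1$ and $n\ge C(p+t)$, the sample can be coupled with $N$ so that, with probability at least $1-e^{-t}$, minimisers of $\hat L_h$ exist and all satisfy*
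$$\big|\hat\theta_h-\theta^*-n^{-1/2}\Sigma_h^{1/2}N\big|\le C\Big(\frac{p+t}{n}+h^2\Big).\tag{2}$$
*The same holds with $\Sigma_0$ in place of $\Sigma_h$.*

The result can also be put in the form (1). If the score is evaluated on a suitably coupled copy of the sample, the first term of (1) disappears.

**Corollary 6** *In the setting of Theorem 5, suppose also that $\mathbb EU^4\le\nu$. There is a coupled sample with the same law as the data, whose empirical loss $\tilde L_h$ satisfies, with probability at least $1-e^{-t}$,*
$$|\nabla\tilde L_h(\theta^*)+H_h(\hat\theta_h-\theta^*)|\le Cr_h^2 .$$

### 4.2 Wald-type Inference

**Corollary 7** *Let Assumptions 1–4 hold and let $h\le h_0$. For any $l\times d$ matrix $A$ of rank $l$, put $T_A\triangleq n|(A\Sigma_hA^T)^{-1/2}A(\hat\theta_h-\theta^*)|^2$. Then*
$$\sup_x|\mathbb P(T_A\le x)-\mathbb P(\chi^2_l\le x)|\le C\Big(\frac{p+\log n}{\sqrt n}+\sqrt n\,h^2\Big).$$

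Thus Wald statistics of every rank have their nominal distribution in the limit when $p^2=o(n)$ and $nh^4\to0$. As in (1), population matrices are used; we do not study their estimation.

### 4.3 Bias Correction

**Assumption 8** *The conditional density in Assumption 2 has a $\nu$-Lipschitz derivative in $x_s$.*

Define the vector
$$\beta\triangleq\tfrac12H_0^{-1}\,\nabla_\theta\operatorname{tr}\{H_0^{-1}V_0(\theta)-\Sigma_0H_0(\theta)\}\Big|_{\theta=\theta^*},$$
whose norm is at most $Cp$. This is the classical second-order bias expression (Rilstone et al., 1996), written in a form that is meaningful for the hinge loss.

**Theorem 9 (Second-order representation)** *Let Assumptions 1–4 and 8 hold, with $\log^4n\le p\le n/C$ and $Cp/n\le h\le h_0$. The sample can be coupled with $N$ and a variable $\mathcal R$ so that, with probability at least $1-Ce^{-p}$, minimisers exist and all satisfy*
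$$\Big|\hat\theta_h-\theta^*-\frac\beta n-\frac{\Sigma_h^{1/2}N}{\sqrt n}\Big|\le\mathcal R,\qquad\text{where}\quad\|\mathcal R\|_2\le C\Big\{\frac{p^{3/4}}{n}+\Big(\frac pn\Big)^{3/2}+h^2\Big\}.\tag{3}$$

With $h=n^{-1/3}$, for example, the remainder is $o_P(n^{-1/2})$ whenever $p^{3/2}=o(n)$. Values of $p$ below $\log^4n$ are covered by Theorem 5.

The shift can be estimated by comparing two sample sizes, in the manner of Quenouille (1956). Form $\lceil(n/p)^{2/3}\rceil$ disjoint blocks of the largest possible common size $m$. Let $\bar\theta$ be the average of the block estimators with bandwidth $(p/m)^{3/4}$. With $h=(p/n)^{3/4}$, set
$$\check\theta\triangleq\hat\theta_h-\frac{m}{n-m}(\bar\theta-\hat\theta_h).$$

**Corollary 10** *Under Assumptions 1–4 and 8, if $\log^4n\le p=o(n)$, there is a coupling with*
$$|\check\theta-\theta^*-n^{-1/2}\Sigma_0^{1/2}N|=O_P\{(p/n)^{7/6}+p^{3/4}/n\}.$$
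*This is $o_P(n^{-1/2})$ when $p^{7/4}=o(n)$.*

## 5. Comparison to the Bahadur Representation

Let $\Phi$ be the standard normal distribution function. Consider equally likely classes with $X\mid Y\sim\mathcal N(Y\alpha e_1,I_p)$, where $\alpha\triangleq\Phi'(1)/\Phi(1)$. The coordinates of $Z$ are then independent. The score equation gives $\theta^*=we_1$ with $w=1/(1+\alpha)$, and Assumptions 1–3 and 8 hold.

**Proposition 11** *In this model, let $p\to\infty$ with $p=o(n)$.*

*(a) Let $K$ be uniform on $[-1,1]$, with $\sqrt{p\log n/n}=o(h)$ and $h\le(p/n)^{1/4}$. With probability tending to one, the left side of (1) is at least $cp/(n\sqrt h)$.*

*(b) Let Assumption 4 hold, with $\liminf p^2/n>0$ and $Cp/n\le h=o(\sqrt{p/n})$. No centred Gaussian vectors $N_n$ satisfy $|\hat\theta_h-\theta^*-N_n|=o_P(p/n)$, whatever their covariance and coupling.*

By (a), the coupled sample in Corollary 6 cannot be replaced by the original one. By (b), the term $p/n$ in (2) and the condition $p^2=o(n)$ are sharp. We make no optimality claim for the exponents $3/2$ and $7/4$.

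## Appendix A. The Surrogate Estimator and Strong Convexity

Throughout the appendices Assumptions 1–4 hold, $t\ge2$, $n\ge C(d+t)$ and $h\le h_0$, with $C$ large and $h_0$ small.

### A.1 Slices Parallel to the Margin

Let $g(z)$ be the conditional density of $Z_s$ at $z_s$ given $Z_{-s}=z_{-s}$. Since $Z_0=Y$, it is bounded and Lipschitz in $z_s$. For $|\theta-\theta^*|\le1/(2\nu)$ and $x\in\mathbb R$, let $\zeta$ agree with $Z$ outside coordinate $s$ and satisfy $1-\zeta^T\theta=x$. A change of variables gives
$$\mathbb EF(Z)=\int\langle F\rangle_{\theta,x}\,dx,\qquad\langle F\rangle_{\theta,x}\triangleq|\theta_s|^{-1}\mathbb E[F(\zeta)g(\zeta)].\tag{4}$$
The derivatives of $\zeta$ in $x$, and in $\theta$ along $v$, are respectively
$$-e_s/\theta_s\qquad\text{and}\qquad-(v^T\zeta)e_s/\theta_s.\tag{5}$$
For $|x|\le1$ the vector $\zeta$ is sub-Gaussian. Like every sub-Gaussian vector, it satisfies, for fixed $q$ and $M\succeq0$,
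$$\|v^T\zeta\|_q\le C|v|,\qquad\|\zeta^TM\zeta\|_q\le C\operatorname{tr}M,\qquad\|e^{|b^T\zeta|}\|_q\le Ce^{C|b|^2}.\tag{6}$$

By (5), (6) and Hölder's inequality, the tensors $J_l(\theta,x)\triangleq\langle z^{\otimes l}\rangle_{\theta,x}$, $l\le4$, are bounded and Lipschitz in operator norm on $|x|\le1$. Under Assumption 8, so are their first derivatives. These statements persist if $g$ is multiplied by a function that is bounded together with its first two derivatives in $z_s$. For all $x$, $\|J_2(\theta,x)\|\le C(1+x^2)$.

Differentiating the endpoint of the integral over $z_s$ gives
$$H_h(\theta)=\mathbb EJ_2(\theta,hU),\qquad\nabla V_0(\theta)=-J_3(\theta,0).$$
By Assumption 3 we can fix a constant $0<\eta\le1/(8\nu)$ such that $J_2(\theta,x)\succeq cI$ for $|\theta-\theta^*|\le4\eta$ and $|x|\le4\eta$.

### A.2 An Auxiliary Kernel

Let $\tau\triangleq\mathbb P(|hU|>\eta/4)\le Ch^2$. Condition $hU$ on $|hU|\le\eta/4$, and add an independent symmetric variable with a smooth density supported in $[-n^{-4},n^{-4}]$. Call the resulting density $k$ and its distribution function $\bar k$. Then $k$ is smooth, symmetric and supported in $[-\eta/2,\eta/2]$, and $k\le C/h$ if $h>0$.

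Let $\hat L^\circ$ and $L^\circ$ be the losses smoothed by $k$. Put $\psi_\theta(z)\triangleq z\bar k(1-z^T\theta)$, so that $n\nabla\hat L^\circ(\theta)=-\sum_i\psi_\theta(Z_i)$.

**Lemma 12** *The function $L^\circ$ has a unique minimiser $\theta^\circ$. With $H^\circ\triangleq\nabla^2L^\circ(\theta^\circ)$ and $V^\circ\triangleq\mathbb E\psi_{\theta^\circ}\psi_{\theta^\circ}^T$,*
$$\begin{aligned}|\theta^\circ-\theta^*|+\|H^\circ-H_h\|+\|V^\circ-V_h\|&\le C(h^2+n^{-4}),\\ \|H^\circ-H_0\|+\|V^\circ-V_0\|&\le C(h+n^{-4}),\\ |\nabla L_h(\theta^*)+H^\circ(\theta^\circ-\theta^*)|&\le C(\tau+h^4+n^{-4}).\end{aligned}$$

Write $\Sigma^\circ\triangleq(H^\circ)^{-1}V^\circ(H^\circ)^{-1}$ and $\delta\triangleq\theta-\theta^\circ$.

### A.3 The Surrogate

Fix a smooth $\chi_0:\mathbb R\to[0,1]$ equal to one on $[-\eta,\eta]$ and to zero outside $[-2\eta,2\eta]$. Put $\chi(z)\triangleq\chi_0(1-z^T\theta^\circ)$. Independently for each observation, draw a label $\epsilon_i\in\{0,1\}$ with $\mathbb P(\epsilon_i=1\mid Z_i)=\chi(Z_i)$. Define
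$$\pi\triangleq\mathbb P(\epsilon=0),\qquad\mu\triangleq\mathbb E[\psi_{\theta^\circ}\mid\epsilon=0],\qquad\Gamma\triangleq\pi\operatorname{Cov}(\psi_{\theta^\circ}\mid\epsilon=0),$$
$$\xi_i(\theta)\triangleq\epsilon_i\psi_\theta(Z_i)+(1-\epsilon_i)\mu,\qquad S\triangleq\sum_i(1-\epsilon_i)\{\psi_{\theta^\circ}(Z_i)-\mu\}.$$
Then $\mathbb E\xi(\theta^\circ)=0$ and $V^\circ=V_1+\Gamma$, where $V_1\triangleq\operatorname{Cov}\xi(\theta^\circ)$.

We claim that $\pi\ge c$ and $\Gamma\succeq cI$. On the slices $x\in[2\eta,3\eta]$ at $\theta^\circ$ we have $\chi=0$, $\bar k=1$ and $z^T\theta^\circ/(1-x)=1$. Hence
$$\pi\ge\int_{2\eta}^{3\eta}\theta^{\circ T}J_2\,\theta^\circ\,dx\ge c.$$
Likewise, for a unit vector $v$,
$$v^T\Gamma v\ge c\int_{2\eta}^{3\eta}\Big|v-\frac{(v^T\mu)\theta^\circ}{1-x}\Big|^2dx\ge c\int_{2\eta}^{3\eta}\{1-x-(v^T\mu)(v^T\theta^\circ)\}^2dx\ge\frac{c\eta^3}{12}.$$
Consequently $\Gamma$, $V^\circ$, $V_h$, $\Sigma^\circ$ and $\Sigma_h$ have eigenvalues in $[c,C]$. Inversion and square roots are Lipschitz in operator norm on such matrices.

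Fix a constant $0<r_0\le\eta$ such that $\langle\chi zz^T\rangle_{\theta,x}\succeq cI$ for $|\delta|\le2r_0$ and $|x|\le\eta$. On this ball,
$$H_1(\theta)\triangleq\mathbb E[\epsilon\,k(1-Z^T\theta)ZZ^T]$$
has eigenvalues in $[c,C]$, and $H_1(\theta^\circ)=H^\circ$.

Let $\mathcal F$ be generated by the pairs $(\epsilon_i,\epsilon_iZ_i)$. Let $G\sim\mathcal N(0,n\Gamma)$, with density $\phi$, be independent of $\mathcal F$; it may depend on $S$. Define
$$T(\theta)\triangleq\delta-\sum_i\xi_i(\theta),\qquad\text{so that}\qquad\nabla T(\theta)=I+\sum_i\epsilon_ik(1-Z_i^T\theta)Z_iZ_i^T.$$
As the gradient of a smooth strongly convex function, $T$ is a diffeomorphism of $\mathbb R^d$. The surrogate is $\tilde\theta\triangleq T^{-1}(G)$. Its conditional density given $\mathcal F$ is
$$\det\nabla T(\theta)\,\phi(T(\theta)).\tag{7}$$

### A.4 Strong Convexity

Put $D_i(\theta,v)\triangleq\epsilon_iv^T\{\psi_\theta(Z_i)-\psi_{\theta+v}(Z_i)\}$, which is non-negative. Lemma 13 gives curvature around a fixed point, and Lemma 14 uses it to locate the surrogate. Proposition 15 moves the curvature bound to the random point $\tilde\theta$.

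**Lemma 13** *There are constants $c_1,\rho_1>0$ such that, if $|\delta|\le r_0$, $0<\rho\le\rho_1$ and $m(\rho+h)\ge Cd$, then*
$$\mathbb P\Big\{\inf_{|v|=\rho}\sum_{i\le m}D_i(\theta,v)\le c_1m\rho^2\Big\}\le e^{-c_1m(\rho+h)}.$$

**Lemma 14** *For a constant $C_1$ and $r\triangleq C_1\sqrt{(d+t)/n}$, we have $\mathbb P(|\tilde\theta-\theta^\circ|>r)\le Ce^{-t}$.*

For a sufficiently large constant $C_2$, set $\rho_0\triangleq1/n$ if $h\ge C_2(d+t)/n$, and $\rho_0\triangleq C_2(d+t)/n$ otherwise.

**Proposition 15 (Strong convexity)** *With probability at least $1-Ce^{-t}$, for all unit $u$ and all $\rho\in[\rho_0,\rho_1]$,*
$$u^T\{\nabla\hat L^\circ(\tilde\theta+\rho u)-\nabla\hat L^\circ(\tilde\theta)\}\ge c\rho .$$

**Proposition 16** *With probability at least $1-Ce^{-t}$, minimisers of $\hat L_h$ exist and all satisfy*
$$|\hat\theta_h-\tilde\theta|\le C\{\rho_0+\tau+r^3+|G-S|/n\}.$$

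## Appendix B. Proofs of Main Results

### B.1 Proofs of Theorems 5 and 9

Two further ingredients are needed. The first concerns sums. Part (a) adapts the exchangeable-pairs method of Bonis (2020). Part (b) combines results of van Handel (2025), Hua et al. (2026) and Courtade et al. (2019). Both serve only as tools here.

**Lemma 17** *Let $S_m$ be a sum of $m\ge1$ independent copies of a centred sub-Gaussian vector with covariance $I$. Then*

*(a) $\mathcal W_q(S_m,\sqrt mN)\le C(d+q)$ for $q\ge2$;*

*(b) $\mathcal W_2(S_m,\sqrt mN)\le C\sqrt d\log(2m)$.*

Given $\mathcal F$, the vector $S$ is a sum of $n_0\triangleq\sum_i(1-\epsilon_i)$ independent copies of a centred sub-Gaussian vector with covariance $\Gamma/\pi$. Apply Lemma 17 conditionally, after standardising. This gives a standard Gaussian vector $N_1$ independent of $\mathcal F$, and we take $G=\sqrt n\,\Gamma^{1/2}N_1$. Hoeffding's inequality gives $\|\sqrt{n_0/\pi}-\sqrt n\|_q\le C\sqrt q$. We can therefore arrange either
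$$\|G-S\|_q\le C(d+q)\qquad\text{or}\qquad\|G-S\|_2\le C\sqrt d\log n.\tag{8}$$

The second ingredient concerns the density $f$ of $\tilde\theta$. Fix a smooth $\kappa_0:[0,\infty)\to[0,1]$ equal to one on $[0,1]$ and to zero on $[2,\infty)$. Let $\theta^\dagger$ have density proportional to $\kappa f$, where $\kappa(\theta)\triangleq\kappa_0(|\delta|/r_0)^q$. By Lemma 14 with $t=cn$, it can be coupled to equal $\tilde\theta$ except with probability $Ce^{-cn}$.

Define the symmetric tensors
$$\mathcal H\triangleq\nabla H_1(\theta^\circ),\qquad\mathcal V\triangleq-2\int k(x)\bar k(x)J_3(\theta^\circ,x)\,dx,\qquad\mathcal K\triangleq\mathbb E\,\xi(\theta^\circ)^{\otimes3},$$
and put $\beta^\circ\triangleq\frac12(H^\circ)^{-1}\{\mathcal V[(H^\circ)^{-1}]-\mathcal H[\Sigma^\circ]\}$.

**Proposition 18** *(a) For $q\ge2$ and $n\ge C(d+q)$,*
$$\mathcal W_q\big(\theta^\dagger,\mathcal N(\theta^\circ,\Sigma^\circ/n)\big)\le C(d+q)/n.$$
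*(b) If Assumption 8 holds, $p\ge\log^4n$ and $\theta^\dagger$ is defined with $q=4$, then*
$$\mathcal W_2\big(\theta^\dagger,\mathcal N(\theta^\circ+\beta^\circ/n,\Sigma^\circ/n)\big)\le C\{d^{3/4}/n+(d/n)^{3/2}\}.$$

For Theorem 5 take $q=t$. Glue the first coupling in (8) to those of $(\tilde\theta,\theta^\dagger)$ and $(\theta^\dagger,N)$. By Markov's inequality, a variable exceeds $e$ times its $L^t$ norm with probability at most $e^{-t}$. Proposition 16 thus gives, with probability at least $1-Ce^{-t}$,
$$|\hat\theta_h-\theta^\circ-n^{-1/2}(\Sigma^\circ)^{1/2}N|\le C\{(d+t)/n+\tau\},\qquad|N|\le C\sqrt{d+t}.\tag{9}$$
Lemma 12 now yields (2), after increasing $t$ by a constant. The version with $\Sigma_0$ follows from $h\sqrt{(d+t)/n}\le h^2+(d+t)/n$.

For Theorem 9 take $t=d$, so that $\rho_0=1/n$. Use the second coupling in (8), noting that $\sqrt d\log n\le d^{3/4}$. Propositions 16 and 18(b) give (3) with $(\theta^\circ,\beta^\circ,\Sigma^\circ)$ in place of $(\theta^*,\beta,\Sigma_h)$.

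Since $\chi=1$ near the slices $|x|\le\eta/2$ at $\theta^\circ$, we have $\mathcal H=\int k(x)\nabla_\theta J_2(\theta^\circ,x)\,dx$. Also, $2k\bar k$ is a probability density bounded by $2k$. The Lipschitz bounds of Section A.1 therefore give
$$\|\mathcal H-\nabla H_0(\theta^*)\|+\|\mathcal V-\nabla V_0(\theta^*)\|\le Ch.$$
Together with Lemma 12, this shows that $|\beta^\circ-\beta|/n\le Chd/n\le C\{h^2+(d/n)^2\}$. Lemma 12 also handles the other two replacements. ∎

### B.2 Proof of Proposition 18

We use the transport inequality of Otto and Villani (2000), in the $L^q$ form used by Bonis (2020, equation (18)).

**Lemma 19** *Let $q\ge2$ and $R\in L^q$, with $R$ independent of $N$. Let $f_u$ be the density of $R_u\triangleq e^{-u}R+\sqrt{1-e^{-2u}}N$. Then*
$$\mathcal W_q(R,N)\le\int_0^\infty\|\nabla\log f_u(R_u)+R_u\|_q\,du.$$
*If $R$ has a compactly supported $C^1$ density $f_0$, then $\mathcal W_q(R,N)\le\|\nabla\log f_0(R)+R\|_q$.*

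Since $\kappa|\nabla\log\kappa|^q\le(Cq)^q$, rescaling the second statement gives, for any vector $a$,
$$\mathcal W_q\big(\theta^\dagger,\mathcal N(\theta^\circ+a,\Sigma^\circ/n)\big)\le C\big\|n^{-1}\nabla\log f+(\Sigma^\circ)^{-1}(\delta-a)\big\|_q+Cq/n.\tag{10}$$
The same holds with $\mathcal W_2$ and $\|\cdot\|_2$. In this section, norms of functions of $\theta$ are taken under the law of $\theta^\dagger$, whose density is at most $2f\,\mathbb 1\{|\delta|\le2r_0\}$.

**One observation.** For a vector $b$, a matrix $B\succeq I$ and a generic pair $(Z,\epsilon)$, define
$$Q\triangleq\epsilon k(1-Z^T\theta)Z^TB^{-1}Z,\qquad W\triangleq\exp\Big\{b^T\xi(\theta)-\frac{\xi(\theta)^T\Gamma^{-1}\xi(\theta)}{2n}\Big\}.$$
Holding $b$ and $B$ fixed in expectations and derivatives, put
$$m\triangleq\mathbb E[(1+Q)W],\qquad\lambda\triangleq\frac{\mathbb E[QW]}m,\qquad A_1\triangleq\frac{\mathbb E[\xi(1+Q)W]}m,\qquad A_2\triangleq\frac{\nabla_\theta m}m .$$
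Let $M\triangleq B^{-1}/m$, $\Omega\triangleq bb^T-\Gamma^{-1}/n$ and $\omega\triangleq|b|+|\delta|+\sqrt{d/n}$. Write $O_b(x)$ for a quantity of norm at most $Ce^{C|b|^2}x$.

**Lemma 20** *For $|\delta|\le2r_0$,*
$$\operatorname{tr}M=O_b(\lambda),\qquad m=O_b(d),\qquad\mathbb E[\epsilon k(1-Z^T\theta)ZZ^TW]=H^\circ+O_b(\omega),$$
$$A_1=-H^\circ\delta+V_1b+O_b(\omega^2+\lambda),\qquad A_2=-H^\circ b+O_b(\omega^2+\lambda).\tag{11}$$
*Under Assumption 8, up to $O_b(\omega^3+\omega\lambda)$, the two remainders in (11) are respectively*
$$-\tfrac12\mathcal H[\delta\delta^T]+\mathcal V[\delta b^T-\tfrac12M]+\tfrac12\mathcal K[\Omega]\qquad\text{and}\qquad\mathcal H[M-\delta b^T]+\tfrac12\mathcal V[\Omega].\tag{12}$$

**Exact identities.** Only the law of $\tilde\theta$ matters here, so take $G$ independent of all observations and labels. Let $\mathbb E_\theta$ denote expectation given $\tilde\theta=\theta$, defined through (7). Choose
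$$B=I+\sum_{i\ge2}\epsilon_ik(1-Z_i^T\theta)Z_iZ_i^T,\qquad b=(n\Gamma)^{-1}\Big\{\delta-\sum_{i\ge2}\xi_i(\theta)\Big\}.$$
Then (7) equals $\det B\,\phi(n\Gamma b)(1+Q)W$, with $Q$ and $W$ evaluated at the first observation. Given $\tilde\theta=\theta$ and the other observations, the first therefore has density $(1+Q)W/m$ relative to its original law.

By the Sherman–Morrison formula,
$$Q/(1+Q)=\epsilon_1k(1-Z_1^T\theta)Z_1^T(\nabla T)^{-1}Z_1.$$
These leverages sum over the observations to $d-\operatorname{tr}(\nabla T)^{-1}$. Exchangeability gives
$$\mathbb E_\theta\lambda=\mathbb E_\theta[Q/(1+Q)]\le d/n.\tag{13}$$
With $\bar b\triangleq\mathbb E_\theta b$, we also have
$$\Gamma\bar b=\frac\delta n-\Big(1-\frac1n\Big)\mathbb E_\theta A_1,\qquad\frac1n\nabla\log f=\mathbb E_\theta A_2-\frac{\Gamma^{-1}\mathbb E_\theta G}{n^2}.\tag{14}$$
The first identity follows from the definition of $b$. For the second, differentiate the expectation of (7). This is permitted because $k$ is smooth and compactly supported and $Z$ has all moments. The dependence on $\theta$ through each observation contributes $f\,\mathbb E_\theta A_2$. The explicit term $\delta$ in $T$ contributes $-f\,(n\Gamma)^{-1}\mathbb E_\theta G$.

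**Part (a).** At $\theta=\tilde\theta$,
$$b=(n\Gamma)^{-1}\{G+\xi_1(\tilde\theta)\},\qquad|\xi_1(\tilde\theta)|\le|Z_1|+C.\tag{15}$$
For $n\ge C(d+q)$, the chi-squared moment generating function and the bound $\||Z_1|\|_{\psi_2}\le C\sqrt d$ give $\|e^{C|b|^2}\|_{2q}\le C$. By (15) and Lemma 14, $\|\omega^2\|_{2q}\le C(d+q)/n$. Since $\lambda\le1$, we have $e^{C|b|^2}\lambda\le\lambda+C|b|^2e^{C|b|^2}$.

In view of (13), the conditional expectations of the remainders in (11) thus have $L^q$ norm at most $C(d+q)/n$. The terms $\delta/n$, $\mathbb E_\theta A_1/n$ and $\mathbb E_\theta G/n^2$ in (14) have norm at most $C/n$. Using $\Gamma+V_1=V^\circ$, we obtain
$$\|\bar b-(V^\circ)^{-1}H^\circ\delta\|_q+\|n^{-1}\nabla\log f+H^\circ\bar b\|_q\le C(d+q)/n.\tag{16}$$
Now apply (10) with $a=0$.

**Part (b).** Write $\approx$ for equality up to an error of $L^2$ norm $C\{d^{3/4}/n+(d/n)^{3/2}\}$. The event $\omega>C\sqrt{d/n}$ has probability at most $Ce^{-d}$. Use (13) off this event and the Cauchy–Schwarz inequality on it. Since $e^{-d/4}\le1/n$,
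$$\mathbb E_\theta[e^{C|b|^2}(\omega^3+\omega\lambda)]\approx0.\tag{17}$$

We first evaluate $\mathbb E_\theta M$. Exchangeability and the identity $(\nabla T)^{-1}Z_1=B^{-1}Z_1/(1+Q)$ give
$$n^{-1}\{I-\mathbb E_\theta(\nabla T)^{-1}\}=\mathbb E_\theta\big[M\,\mathbb E\{\epsilon k(1-Z^T\theta)ZZ^TW\}\big].$$
Moreover $\operatorname{tr}(\nabla T)^{-1}\le m\operatorname{tr}M=O_b(d\lambda)$. Lemma 20 and (17) therefore give
$$\|\mathbb E_\theta M-(nH^\circ)^{-1}\|_*\approx0.\tag{18}$$

Next, each $\mathcal T\in\{\mathcal H,\mathcal V,\mathcal K\}$ satisfies $\|\mathcal T\|\le C$ and $\|\mathcal T\|_F\le Cd^{3/4}$. Indeed, for a sub-Gaussian $\zeta$, an independent copy $\zeta'$ and a bounded scalar weight $y$,
$$\|\mathbb E[y\,\zeta^{\otimes3}]\|_F^2\le C\,\mathbb E|\zeta^T\zeta'|^3\le Cd^{3/2}.$$
This covers $\mathcal V$ and $\mathcal K$. By (5), $\nabla_\theta J_2$ is a tensor of this form plus three bounded multiples of permutations of $e_s\otimes J_2$. These have Frobenius norm at most $C\sqrt d$, which covers $\mathcal H$.

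For matrices $P_1,P_2$ of bounded norm, the variance formula for Gaussian quadratic forms now gives
$$n^{-1}\mathcal T[P_1(NN^T-I)P_2]\approx0.\tag{19}$$
By (15), $b$ is within $C\sqrt d/n$ in $L^4$ of a $\mathcal N(0,\Gamma^{-1}/n)$ vector. Hence (19) and conditional Jensen's inequality give $\mathbb E_\theta\mathcal T[\Omega]\approx0$.

By part (a), $\delta$ can be coupled within $Cd/n$ in $L^4$ of a $\mathcal N(0,\Sigma^\circ/n)$ vector. Hence (16) and (19) give
$$\mathcal T[\delta\delta^T]\approx\mathcal T[\Sigma^\circ]/n,\qquad\mathcal T[\delta\bar b^T]\approx\mathcal T[\Sigma^\circ H^\circ(V^\circ)^{-1}]/n=\mathcal T[(H^\circ)^{-1}]/n.$$
Substituting these relations and (18) into (12), we find
$$\mathbb E_\theta A_1\approx-H^\circ(\delta-\beta^\circ/n)+V_1\bar b,\qquad\mathbb E_\theta A_2\approx-H^\circ\bar b.$$
By (14), $n^{-1}\nabla\log f\approx-(\Sigma^\circ)^{-1}(\delta-\beta^\circ/n)$. Apply (10) in $L^2$ with $a=\beta^\circ/n$. ∎

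### B.3 Proof of Proposition 15

Fix $\rho\in[\rho_0,\rho_1]$. Let $E(\theta)\in\mathcal F$ be the event that $\inf_{|v|=\rho}\sum_{i\le n}D_i(\theta,v)\le c_1n\rho^2/2$. By (7),
$$\mathbb P\{|\tilde\theta-\theta^\circ|\le r,\ E(\tilde\theta)\}\le\phi(0)\int_{|\delta|\le r}\mathbb E[\det\nabla T(\theta)\,\mathbb 1_{E(\theta)}]\,d\theta.\tag{20}$$

By the Cauchy–Binet formula, $\det\nabla T$ is a sum of non-negative Gram determinants, each involving a set $\mathcal I$ of at most $d$ observations. Since $D_i\ge0$, the event $E(\theta)$ implies the event of Lemma 13 for the observations outside $\mathcal I$. There are at least $n/2$ of these, and they are independent of the Gram determinant. The integrand in (20) is thus at most $e^{-c_1n(\rho+h)/2}\,\mathbb E\det\nabla T$.

For $B\succ0$ and a random vector $u$ with $\mathbb Euu^T=H_1$,
$$\mathbb E\det(B+uu^T)=\det B\,\{1+\operatorname{tr}(B^{-1}H_1)\}\le\det(B+H_1).$$
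Applying this $n$ times gives $\mathbb E\det\nabla T\le\det(I+nH_1)\le(Cn)^d$. Also $\phi(0)\le(C/n)^{d/2}$, and the ball has volume at most $(Cr^2/d)^{d/2}$. So (20) is at most
$$(Cnr^2/d)^{d/2}e^{-c_1n(\rho+h)/2}\le e^{C(d+t)-c_1n(\rho+h)/2}.$$

Sum over $\rho=2^j\rho_0\le\rho_1$. As $n\rho_0\ge1$ and $n(\rho_0+h)\ge C_2(d+t)$, the sum is at most $Ce^{-t}$ for $C_2$ large. Finally,
$$nv^T\{\nabla\hat L^\circ(\theta+v)-\nabla\hat L^\circ(\theta)\}\ge\sum_iD_i(\theta,v).$$
With Lemma 14 this proves the claim at the dyadic radii. Monotonicity of the directional derivative extends it to the other radii. ∎

### B.4 Proof of Proposition 16

Let $\mathbf Z_{\mathcal I}$ be the matrix with rows $Z_i^T$, $i\in\mathcal I$. Bernstein's inequality and a net of the sphere give $\|\mathbf Z_{\mathcal I}\|^2\le C(|\mathcal I|+d+x)$ with probability at least $1-2e^{-x}$. By a union bound, with probability at least $1-Ce^{-t}$,
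$$\|\mathbf Z_{\mathcal I}\|^2\le C\{d+t+|\mathcal I|\log(en/|\mathcal I|)\}\qquad\text{for all }\mathcal I.\tag{21}$$
Work on this event, on those of Lemma 14 and Proposition 15, and on the event $|G|+|S|\le Cnr$. By construction,
$$n\nabla\hat L^\circ(\tilde\theta)=G-S-(\tilde\theta-\theta^\circ)-\sum_i(1-\epsilon_i)\{\psi_{\tilde\theta}(Z_i)-\psi_{\theta^\circ}(Z_i)\}.$$
If $\epsilon_i=0$ then $|1-Z_i^T\theta^\circ|>\eta$. So the last sum involves only $\mathcal I=\{i:|Z_i^T(\tilde\theta-\theta^\circ)|>\eta/2\}$.

With $j=|\mathcal I|$, (21) gives $j\le Cr^2\{d+t+j\log(en/j)\}$. If $j\ge nr^4$, then $Cr^2\log(en/j)\le1/2$ because $r$ is small. In all cases, therefore, $j\le Cnr^4$. It follows that $\|\mathbf Z_{\mathcal I}\|^2\le Cnr^2$, and the sum has norm at most $\sqrt j\,\|\mathbf Z_{\mathcal I}\|\le Cnr^3$. Hence
$$|\nabla\hat L^\circ(\tilde\theta)|\le|G-S|/n+1/n+Cr^3.$$

Let $\rho=C'\{\rho_0+\tau+r^3+|G-S|/n\}$ with $C'$ large. It is at most $\rho_1$ when $h_0$ and $(d+t)/n$ are small. For $|v|\ge2\rho$, Proposition 15 and convexity give
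$$\hat L^\circ(\tilde\theta+v)-\hat L^\circ(\tilde\theta)\ge\{c\rho/2-|\nabla\hat L^\circ(\tilde\theta)|\}|v|.$$
By the construction of $k$, and by (21) for the full sample, $\hat L_h-\hat L^\circ$ is the sum of a $C\tau$-Lipschitz function and a function bounded by $n^{-4}$. Thus, for $|v|\ge2\rho$,
$$\hat L_h(\tilde\theta+v)-\hat L_h(\tilde\theta)\ge c\rho|v|/4-2n^{-4}>0.$$
Minimisers therefore exist and lie within $2\rho$ of $\tilde\theta$. ∎

### B.5 Proofs of the Corollaries

*Corollary 6.* Now $\tau\le Ch^4$. Write $H^\circ(\Sigma^\circ)^{1/2}N=(V^\circ)^{1/2}N'$ with $N'$ standard Gaussian. By (9) and Lemma 12,
$$H_h(\hat\theta_h-\theta^*)=-\nabla L_h(\theta^*)+n^{-1/2}(V^\circ)^{1/2}N'+O(r_h^2).$$
The summands of the score have covariance $\bar V=V^\circ+O(h^2+n^{-4})$. Lemma 17(a) couples a sample to $N'$ so that, with probability at least $1-e^{-t}$,
$$-\nabla\tilde L_h(\theta^*)=-\nabla L_h(\theta^*)+n^{-1/2}\bar V^{1/2}N'+O\{(d+t)/n\}.$$
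Subtract the two displays, use $|N'|\le C\sqrt{d+t}$, and increase $t$ by a constant. ∎

*Corollary 7.* We may assume $n\ge C(p+\log n)$. For an orthogonal projection $\Pi$ of rank $l$,
$$T_A^{1/2}=|\Pi\Sigma_h^{-1/2}\sqrt n(\hat\theta_h-\theta^*)|.$$
The density of $|\Pi N|$ is bounded uniformly in $l$. Apply (2) with $t=\log n$. ∎

*Corollary 10.* Apply Theorem 9 to each block, with independent couplings. The exceptional events have total probability at most $Cne^{-p}\to0$. The Gaussian terms average to $O_P(\sqrt{p/n})$, and $(p/m)^{3/2}\asymp\sqrt{p/n}$. With Theorem 9 for the full sample,
$$\bar\theta-\hat\theta_h=\beta(1/m-1/n)+O_P(\sqrt{p/n}+p^{3/4}/m).$$
Multiply by $m/(n-m)\asymp(p/n)^{2/3}$ and subtract from the expansion (3) of $\hat\theta_h$. The shift cancels. Replacing $\Sigma_h$ by $\Sigma_0$ costs $O_P\{(p/n)^{5/4}\}$. ∎

### B.6 Proof of Proposition 11

(a) All statements below hold with probability tending to one. Put $r=\sqrt{p/n}$ and $\theta'=\theta^*-H_h^{-1}\nabla\hat L_h(\theta^*)$. The left side of (1) is $|H_h(\hat\theta_h-\theta')|$, and both points lie within $Cr$ of $\theta^*$. It suffices to show that $|\nabla\hat L_h(\theta')|\ge cp/(n\sqrt h)$, and that $\nabla\hat L_h$ is $C$-Lipschitz on this ball.

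Condition on coordinates $0$ and $1$ of the data. The others form a standard Gaussian matrix $\mathbf G$. Let $a$ and $a'$ have entries $\ell_h'(1-Z_i^T\theta^*)$ and $\ell_h'(1-Z_i^T\theta')$. Then $a$ is fixed and $|a|^2\asymp n$. The last $p-1$ coordinates $\gamma$ of $\theta'$ are a multiple of $\mathbf G^Ta$, and $|\gamma|\asymp r$.

Let $\Pi$ and $\Pi'$ project onto the orthogonal complements of $a$ and $\gamma$. Given $\gamma$, the arrays $\Pi\mathbf G\gamma$ and $\Pi\mathbf G\Pi'$ are independent and distributed as for a fresh Gaussian matrix. The entries of $(I-\Pi)\mathbf G\gamma$ are $O(r^2)$. Hence
$$\max_i|Z_i^T(\theta'-\theta^*)|\le Cr\sqrt{\log n}\le h/2.$$

Consider the rows with $|1-Z_i^T\theta^*|\le h/2$, whose number is of order $nh\gg p$. On them, $a_i'=a_i-Z_i^T(\theta'-\theta^*)/(2h)$. Restrict $\mathbf G$ to these rows, and project out $a$ and the two conditioned columns. The resulting matrix has smallest singular value at least $c\sqrt{nh}$. Thus $|\Pi a'|\ge c\sqrt{nh}\,r/h=c\sqrt{p/h}$.

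Since $a'$ is conditionally independent of $\Pi\mathbf G\Pi'$, and $\Pi'\mathbf G^Ta=0$,
$$n|\nabla\hat L_h(\theta')|\ge|\Pi'\mathbf G^T\Pi a'|\ge c\sqrt p\,|\Pi a'|\ge cp/\sqrt h.$$

For the Lipschitz bound, the Hessian at $\theta$ is $(2nh)^{-1}\sum Z_iZ_i^T$, summed over the rows with $|1-Z_i^T\theta|\le h$. The rows with $|1-Z_i^T\theta^*|\le2h$ are selected independently of $\mathbf G$ and contribute at most $Cnh$ to the norm of the sum. The remaining rows form a set $\mathcal I$ on which $|Z_i^T(\theta-\theta^*)|>h$. By (21),
$$|\mathcal I|h^2\le Cr^2(p+|\mathcal I|\log n).$$
Hence $|\mathcal I|\log n\le p$ and $\|\mathbf Z_{\mathcal I}\|^2\le Cp\le Cnh$, as required.

(b) The matrices $V_0(x\theta^*)$ and $H_0(x\theta^*)$ are diagonal. With $u_x=1/(xw)-\alpha$, their entries at each of the $p$ indices $j\ne1$ are $\Phi(u_x)$ and $\Phi'(u_x)/(xw)$. Differentiation at $x=1$, where $u_1=1$, gives
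$$2\theta^{*T}H_0\beta=-p(1+w)+O(1).$$
The remainder in (3) is $o_P(p/n)$. So $(n/p)\theta^{*T}H_0(\hat\theta_h-\theta^*)$ is tight, and its subsequential limits are normal, possibly degenerate, with mean $-(1+w)/2$. Limits of centred Gaussian variables are symmetric about zero, which proves the claim. ∎

## Appendix C. Proofs of Auxiliary Results

### C.1 Proof of Lemma 12

On $|\theta-\theta^*|\le4\eta$, the Hessian $\nabla^2L^\circ=\int kJ_2$ is Lipschitz and at least $cI$. The matrix $\mathbb E\psi_\theta\psi_\theta^T$ has the bounded derivative $-2\int k\bar kJ_3$. Since $\nabla L_0(\theta^*)=0$ and $\bar k(x)-\mathbb 1\{x\ge0\}$ is odd,
$$-\nabla L^\circ(\theta^*)=\int[\bar k(x)-\mathbb 1\{x\ge0\}]\,[J_1(\theta^*,x)-J_1(\theta^*,0)]\,dx .$$
Its norm is at most $C\int x^2k\le C(h^2+n^{-4})$. This gives the existence, uniqueness and location of $\theta^\circ$. It also gives
$$\nabla L^\circ(\theta^*)=H^\circ(\theta^*-\theta^\circ)+O(h^4+n^{-4}).$$

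It remains to compare kernels at $\theta^*$. Truncation changes $\ell_h'$ by at most $\tau$, and so changes $\nabla L_h$ and $V_h$ by at most $C\tau$. It changes $H_h$ by at most
$$C\,\mathbb E[(1+h^2U^2)\mathbb 1\{|hU|>\eta/4\}]\le Ch^2.$$
By (4), replacing one smoothing law on $[-\eta/2,\eta/2]$ by another changes all three quantities by at most $C$ times their $\mathcal W_1$ distance. The distance of $k$ from the truncated law is at most $n^{-4}$. Its distance from the point mass at zero is at most $C(h+n^{-4})$. ∎

### C.2 Proof of Lemma 13

We use a small-ball argument in the style of Mendelson (2015). For a small constant $a>0$, let
$$\gamma(y)=\min\{1,(y/a-1)_+\},\qquad w_+(x)=\bar k(x)-\bar k(x-a\rho),\qquad w_-(x)=w_+(x+a\rho).$$
The functions $w_\pm$ are supported in $[-\eta,\eta]$, integrate to $a\rho$, and are bounded by $\bar w\triangleq C\rho/(\rho+h)$. For unit $u$, monotonicity of $\bar k$ gives $D(\theta,\rho u)\ge a\rho F_u$, where
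$$F_u\triangleq\epsilon\sum_\pm w_\pm(1-Z^T\theta)\,\gamma(\pm u^TZ).$$

Put $P_\pm(x)=\langle\chi\,\gamma(\pm u^Tz)\rangle_{\theta,x}$. For $|x|\le\eta$, splitting at $|u^Tz|=2a$ and using the Cauchy–Schwarz inequality gives
$$c\le\langle\chi(u^Tz)^2\rangle_{\theta,x}\le Ca^2+C\{P_+(x)+P_-(x)\}^{1/2}.$$
Fix $a$ so small that $P_++P_-\ge c$. By (5), $P_-$ is Lipschitz. So for $\rho_1$ small,
$$\mathbb EF_u=\int w_+(x)\{P_+(x)+P_-(x-a\rho)\}\,dx\ge c\rho.$$

Also $F_u\le\bar w$, $\mathbb EF_u^2\le C\rho\bar w$ and $\mathbb E[w_\pm^2|Z|^2]\le Cd\rho\bar w$. Let $\Delta\triangleq\sup_u|\sum_{i\le m}(F_{u,i}-\mathbb EF_u)|$. Symmetrisation and contraction give $\mathbb E\Delta\le C\sqrt{md\rho\bar w}$. Talagrand's inequality (Bousquet, 2002) then gives, with probability at least $1-e^{-x}$,
$$\Delta\le C\{\sqrt{m(d+x)\rho\bar w}+\bar wx\}.$$
Take $x=c'm(\rho+h)$ with $c'$ small. The right side is then at most half of $m\inf_u\mathbb EF_u$. ∎

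### C.3 Proof of Lemma 14

The vector $\{G-T(\theta^\circ)\}/\sqrt n$ is centred and sub-Gaussian. So $|G-T(\theta^\circ)|\le C\sqrt{n(d+t)}<c_1nr$ with probability at least $1-e^{-t}$, for $C_1$ large. By Lemma 13 with $\rho=r$, except with probability $e^{-t}$,
$$u^T\{T(\theta^\circ+ru)-T(\theta^\circ)\}\ge c_1nr\qquad\text{for all unit }u.$$
By monotonicity of $T$ along rays, $T(\theta)\ne G$ whenever $|\delta|\ge r$. ∎

### C.4 Proof of Lemma 17

Write $S_m=\sum_iX_i$.

(a) Put $D=d+q$. If $m\le D$, both vectors have $L^q$ norm at most $CD$, so suppose $m>D$. For $a\ge D$ let $R=S_m+\sqrt aN$ and $b=N/\sqrt a$. The gradient of the log-density of $R$ is $-\mathbb E[b\mid R]$.

Apply Lemma 19 to $R/\sqrt{m+a}$, with $e^{-2u}=(m+D)/(m+a)$. Adding and removing the initial noise costs $CD$, so
$$\mathcal W_q(S_m,\sqrt mN)\le CD+\int_D^\infty\frac{\|\mathbb E[S_m-mb\mid R]\|_q}{m+a}\,da.\tag{22}$$

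Let $\Delta_i=X_i'-X_i$ for independent copies $X_i'$, and put $x_i=\Delta_i^Tb/2$ and $y_i=|\Delta_i|^2/(4a)$. Swapping $X_i$ and $X_i'$ with $R$ fixed multiplies the Gaussian factor in the joint density by $e^{2(x_i-y_i)}$. The joint law weighted by $1+\tanh(x_i-y_i)$ is therefore invariant under the swap; this is the acceptance rule of Barker (1965). As $\Delta_i$ changes sign,
$$\mathbb E[S_m\mid R]=\mathbb E\Big[\sum_i\Delta_i\tanh(x_i-y_i)\,\Big|\,R\Big].$$

Given $b$, the summands are independent. For $y\ge0$,
$$\big|\tfrac12\{\tanh(x-y)+\tanh(x+y)\}-x\big|\le2|x|(x^2+y).$$
By symmetry of $\Delta_i$, each summand thus has conditional mean $b+O\{|b|(|b|^2+d/a)\}$. Since $|\tanh(x-y)|\le|x|+\sqrt y$, its unit projections have $\psi_1$ norm at most $C(|b|+\sqrt{d/a})$. Bernstein's inequality and a net give
$$\|\mathbb E[S_m-mb\mid R]\|_q\le C\{m(D/a)^{3/2}+D\sqrt{m/a}\}.$$
The integral in (22) is therefore at most $CD$.

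(b) By $L^2$ approximation and standardisation, we may assume that $X_1$ takes finitely many values $x_l$, with probabilities $p_l>0$. We use three known facts.

1. A centred sub-Gaussian vector satisfies $\mathbb EF(X_1)\le\mathbb EF(\sigma N/2)$ for all convex $F$, where $2\le\sigma\le C$ (van Handel, 2025).
2. A centred vector $R$ with Poincaré constant $\sigma^2$ has a Stein kernel $\Theta$ with $\mathbb E\|\Theta\|_F^2\le\sigma^2\mathbb E|R|^2$ (Courtade et al., 2019). Here a Stein kernel is a matrix function with $\mathbb E[R^TF(R)]=\mathbb E\operatorname{tr}\{\Theta(R)^T\nabla F(R)\}$ for smooth test fields $F$.
3. For any Stein kernel, $\mathcal W_2(R,N)^2\le\mathbb E\|\Theta-I\|_F^2$ (Ledoux et al., 2015, Proposition 3.1).

The following coupling is the maximum-entropy construction of Hua et al. (2026). Over families of affine functions $(a_l)$, minimise
$$\mathbb E\log\sum_le^{a_l(\sigma N)}-\sum_lp_la_l(x_l).$$
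This objective is unchanged by adding a common affine function. With $F=\max_la_l$, fact 1 and convexity bound it below by
$$\tfrac12\{\mathbb EF(\sigma N)-F(0)\}+\sum_lp_l\{F(x_l)-a_l(x_l)\}.$$
The last expression is continuous, non-negative and positively homogeneous, and vanishes only if all the $a_l$ coincide. A minimiser therefore exists.

At a minimiser, the weights $\pi_l=e^{a_l}/\sum_je^{a_j}$ satisfy $\mathbb E\pi_l(\sigma N)=p_l$ and $\mathbb E[\sigma N\pi_l(\sigma N)]=p_lx_l$. Choose $X_1=x_l$ with probability $\pi_l(\sigma N)$, and put $R_1=\sigma N-X_1$. Given $X_1$, the vector $R_1$ is centred. Since $\pi_l$ is log-concave, the Brascamp–Lieb inequality bounds its Poincaré constant by $\sigma^2$. Its conditional Stein kernel $\Theta_1$ thus satisfies
$$\mathbb E\Theta_1=(\sigma^2-1)I,\qquad\mathbb E\|\Theta_1\|_F^2\le Cd.$$

Take $j$ independent copies. Given the $X_i$, the conditional expectation of $\sum_i\Theta_i$ given $\sum_iR_i$ is a Stein kernel for that sum. Apply fact 3 conditionally to $\sum_iR_i/\sqrt{(\sigma^2-1)j}$. The expected squared distance is at most $Cd/j$. Hence, with $N$ independent of $S_j$,
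$$\mathcal W_2\big(S_j+\sqrt{(\sigma^2-1)j}\,N,\ \sigma\sqrt j\,N\big)\le C\sqrt d.$$

Let $\mathcal L_i$ be the law of $S_{m-i}+\sqrt{\sigma^2+i}\,N$. The last display gives $\mathcal W_2(\mathcal L_i,\mathcal L_{i+j})\le C\sqrt d$ whenever $(\sigma^2-1)j\le\sigma^2+i$ and $i+j\le m$. We can pass from $i=0$ to $i=m$ in $C\log(2m)$ such steps. Removing the extra noise at the two ends costs $2\sigma\sqrt d$. ∎

### C.5 Proof of Lemma 19

The densities $f_u$ solve the continuity equation with velocity field $-\{\nabla\log f_u(x)+x\}$. The $\mathcal W_q$ speed of such a curve is at most the $L^q$ norm of its velocity (Ambrosio et al., 2008, Theorem 8.3.1). This is the first claim.

In the second case, integration by parts gives
$$\nabla\log f_u(R_u)=e^u\,\mathbb E[\nabla\log f_0(R)\mid R_u]=-(1-e^{-2u})^{-1/2}\,\mathbb E[N\mid R_u].$$
Averaging the two expressions with weights $e^{-2u}$ and $1-e^{-2u}$ yields
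$$\nabla\log f_u(R_u)+R_u=e^{-u}\,\mathbb E[\nabla\log f_0(R)+R\mid R_u].$$
Apply Jensen's inequality and integrate over $u$. ∎

### C.6 Proof of Lemma 20

Write $\varsigma=\operatorname{tr}B^{-1}\le d$, and evaluate $k$ and $\bar k$ at $1-Z^T\theta$. The vector $\xi=\xi(\theta)$ is sub-Gaussian and equals $\bar kZ$ when $\epsilon=1$. By (4), an expectation containing the factor $\epsilon k$ is an average of slices $\langle\chi\,\cdot\rangle_{\theta,x}$ over $x\sim k$. So (6) applies to it, and the height of $k$ plays no role.

Since $W\le e^{|b^T\xi|}$, Taylor's formula and (6) give
$$W-1=O_b(\omega),\qquad W-1-b^T\xi=O_b(\omega^2),\qquad W-1-b^T\xi-\tfrac12\xi^T\Omega\xi=O_b(\omega^3).$$
These hold in every fixed $L^q$ norm, both under the original law and on each slice.

Put $V_1(\theta)=\mathbb E\xi\xi^T$. From $\nabla\xi=-\epsilon kZZ^T$ we get
$$\nabla\mathbb E\xi=-H_1(\theta),\qquad\nabla V_1(\theta)=-2\mathbb E[\epsilon k\bar kZ^{\otimes3}],\qquad\nabla V_1(\theta^\circ)=\mathcal V.$$
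By Section A.1, the functions $H_1$, $\nabla V_1$ and $\mathbb E\xi^{\otimes3}$ are bounded and Lipschitz. Under Assumption 8, so is $\nabla H_1$. Using $|\mathbb E\xi|\le C|\delta|$, $\|\Omega\|_*\le C\omega^2$ and Hölder's inequality, we obtain
$$\begin{aligned}
\mathbb EW&=1+O_b(\omega^2),\qquad\mathbb E[\epsilon kZZ^TW]=H^\circ+O_b(\omega),\\
\mathbb E[\xi W]&=\mathbb E\xi+V_1(\theta)b+\tfrac12\mathcal K[\Omega]+O_b(\omega^3),\\
\nabla\mathbb EW&=-\mathbb E[\epsilon kZZ^T(b-\Gamma^{-1}\xi/n)W]=-H_1(\theta)b+\tfrac12\mathcal V[\Omega]+O_b(\omega^3),\\
\mathbb E[\xi QW]&=-\tfrac12\mathcal V[B^{-1}]+O_b(\omega\varsigma),\\
\nabla\mathbb E[QW]&=\nabla\operatorname{tr}\{B^{-1}H_1(\theta)\}+O_b(\omega\varsigma).
\end{aligned}\tag{23}$$

For the last line, write
$$\mathbb E[Q(W-1)]=\int k(x)\Big\langle\chi\,z^TB^{-1}z\,\big(e^{\bar k(x)b^Tz-\bar k(x)^2z^T\Gamma^{-1}z/(2n)}-1\big)\Big\rangle_{\theta,x}dx.$$
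In this form the kernel does not depend on $\theta$. By (5), the derivative falls only on $|\theta_s|^{-1}$, on the Lipschitz function $\chi g$, on the quadratic form and on the exponential. The first three contributions retain the factor $W-1$, and $2|e_s^TB^{-1}\zeta|\le\varsigma+\zeta^TB^{-1}\zeta$. In the fourth, the derivative of the exponent in $z_s$ is bounded by $|b|+|e_s^T\Gamma^{-1}\zeta|/n$. By (6), all four are $O_b(\omega\varsigma)$.

It remains to divide by $m$, which is $O_b(1+\varsigma)=O_b(d)$. Jensen's inequality gives
$$\mathbb EW\ge e^{\mathbb E\log W},\qquad\mathbb E[QW]\ge\mathbb EQ\,\exp\{\mathbb E[Q\log W]/\mathbb EQ\}.$$
Here $\mathbb EQ=\operatorname{tr}\{B^{-1}H_1(\theta)\}\ge c\varsigma$, and both exponents are at least $-C(1+|b|)$. Hence $1/\mathbb EW=O_b(1)$ and $\operatorname{tr}M=\varsigma/m=O_b(\lambda)$. Also
$$1/m=(1-\lambda)/\mathbb EW=1+O_b(\omega^2+\lambda).$$

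The vectors $\mathbb E[\xi W]$ and $\nabla\mathbb EW$ are $O_b(\omega)$, so division by $m$ changes them by $O_b(\omega^3+\omega\lambda)$. In the last two lines of (23), division by $m$ replaces $B^{-1}$ by $M$ and the errors by $O_b(\omega\lambda)$. Expanding $\mathbb E\xi$, $V_1(\theta)$ and $H_1(\theta)$ about $\theta^\circ$ gives (11). Under Assumption 8, expanding one order further gives (12). ∎
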